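# A SQUARE-ROOT LAW FOR ALIGNMENT AND CONGREGATION: OPTIMAL BOUNDS ON DOWNSTREAM ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature representation can be assessed by asking how often two examples embed close together (congregation) and how often such examples share a label (local alignment). These measurements are known to bound from below the loss of every Lipschitz classifier. That bound is linear in the congregation, so it says little about spread-out features. We show that the correct dependence is a square root. For any number of classes, we find the best possible lower bound in terms of the frequency of differently labeled pairs at one radius and the congregation at twice that radius. It is never smaller than the earlier bound and exceeds it by an unbounded factor. We also find the best constant for every Euclidean dimension and every ratio of the two radii. Finally, we prove a sharp converse for binary tasks, together with a learner that comes within $2\sqrt{\ln(2m)/m}$ of it from $m$ labels, in any dimension.

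## 1 INTRODUCTION

Choosing among pre-trained representations is easier when their quality can be read from a few simple statistics. Anonymous (n.d.) proposed two. The **congregation** $p_c(\alpha)$ is the probability that two examples embed within distance $\alpha$. The **local alignment** $p_a(\alpha)$ is the probability that they then share a label. Theorem 1 of that paper shows that every $W$-Lipschitz binary classifier has margin loss at least

$$\tfrac12\,(1-p_a(\alpha))\,p_c(\alpha),\qquad \alpha=1/W. \tag{1}$$

Learned features often have small congregation, which makes (1) nearly zero. Is this a weakness of the measurements or of the bound?

In this paper we determine exactly how much error the measurements force. Write $q=(1-p_a(\alpha))p_c(\alpha)$ and $P=p_c(2\alpha)$; measuring $P$ requires no labels. In the setting of (1), our main theorem gives the lower bound

$$\frac{\sqrt P-\sqrt{P-2q}}{2}\ \ge\ \frac1{\sqrt P}\cdot\frac q2 . \tag{2}$$

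This improves (1) by a factor of at least $1/\sqrt P$, and it is optimal for every feasible pair $(q,P)$. We prove the corresponding result for every radius and number of classes (Theorems 1 and 2). We then show that a dimension-free gain of this kind is possible exactly when the second radius exceeds $\sqrt2\,\alpha$ (Theorem 3). In the other direction, we show that alignment and congregation guarantee a good classifier, and that for binary tasks few labels suffice to learn one (Theorems 4 and 5).

## 2 Related work

**Lower bounds on classification loss:** The closest results are Theorems 1 and 6 of Anonymous (n.d.). We know of no later improvement in terms of the same measurements. The link between Lipschitz classification and vertex covers is due to Gottlieb et al. (2014). Matchings and optimal transport also characterize optimal adversarial risk (Bhagoji et al., 2019; García Trillos et al., 2023). Such bounds take the whole labeled distribution as input, and can exceed ours on a given distribution. They leave open the extremal problem solved here: how small can the loss be when only pair probabilities are prescribed?

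**Extremal graph theory:** Alon & Frankl (2024) found the maximum number of edges in an $n$-vertex graph with given clique and matching numbers. We strengthen the fractional, density form of their theorem, replacing $n^2$ by the number of ordered pairs at graph distance at most two. Our extremal configurations are weighted versions of theirs, and Claim 4 parallels their convexity step. The new step is Claim 3. Its method, minimizing a quadratic form over a simplex, follows Motzkin & Straus (1965) and Alon & Yuster (1995). The use of Turán's theorem to bound pair probabilities goes back to Katona; see Li & Madiman (2019).

**Learning from similarities:** Kernel alignment gives accuracy guarantees for positive semidefinite similarities (Cristianini et al., 2001). For these, a square-root relation follows by comparing kernel distance with total variation (Sriperumbudur et al., 2010). Bao et al. (2022) prove an identity of the same shape as our converse for similarities of the form $h(x)h(x')$. Thresholded distances need not have either structure. For general similarities, Balcan & Blum (2006) obtain a weak learner whose advantage is linear in the average similarity gap. We use their idea of comparing with sampled landmarks, and obtain a square-root advantage together with a margin.

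## 3 Problem setup

Fix a representation $\phi:\mathcal X\to\mathbb R^f$ and $K\ge2$ labels. An example is a pair $z=(v,y)$ with $v=\phi(x)$, drawn from a distribution $\mathcal D$. Write $d(z,z')=\|v-v'\|$ and $\kappa=K/(K-1)$.

We treat both models of Anonymous (n.d.) together.

- In the binary model, $y\in\{-1,1\}$, the score $h$ is $W$-Lipschitz, and the margin is $yh(v)$. Set $\Lambda=W$.
- In the multiclass model, each score $h(\cdot,y)$ is $W$-Lipschitz, and the margin is $h(v,y)-\max_{y'\ne y}h(v,y')$. Set $\Lambda=2W$.

The loss is $l(z)=\min(1,\max(0,1-\text{margin}))$. Let $R(h)=\mathbb E\,l(z)$, and let $L^*$ be its infimum over all such $h$. Lower bounds on $L^*$ apply to every subclass, including linear classifiers of norm at most $W$. We do not assume bounded features. Theorems 1, 4 and 5 hold in any separable metric space.

## 4 Two measurements on pairs

It is convenient to split the congregation according to whether the labels agree.

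**Definition 1.** For independent $z,z'\sim\mathcal D$, let

$$s(\alpha)=\Pr(y=y',\ d(z,z')\le\alpha),\qquad q(\alpha)=\Pr(y\ne y',\ d(z,z')\le\alpha).$$

Thus $s=p_ap_c$ and $q=(1-p_a)p_c$. In both models, the earlier lower bound on $L^*$ is $q(1/\Lambda)/2$.

Differently labeled pairs matter because they constrain the loss.

**Claim 1.** *If $y\ne y'$ and $l(z),l(z')<1$, then $l(z)+l(z')\ge2-\Lambda d(z,z')$.*

*Proof.* By the Lipschitz condition, the two margins sum to at most $\Lambda d(z,z')$. A loss below $1$ is at least one minus the margin. □

These are the only constraints. Appendix A.1 proves the following by an extension in the manner of McShane (1934).

**Claim 2.** *Let $I$ be a set of examples, and let $u:I\to(0,1]$ satisfy $u(z)+u(z')\le\Lambda d(z,z')$ whenever $y\neq y'$. Then some $h$ has $l\le1-u$ on $I$.*

Say that $z,z'$ **conflict** if $y\ne y'$ and $d(z,z')<2/\Lambda$. Taking $u=1$ shows that every conflict-free set $I$ gives a classifier $h_I$ with $R(h_I)\le1-\mathcal D(I)$.

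## 5 How much error is unavoidable?

For (1) to be tight, a small set of misclassified examples must lie close to almost all the data. But two examples close to a common third example are close to each other, so the congregation at twice the radius must then be large. We make this tradeoff exact.

### 5.1 An inequality for graphs

Let $G$ be a finite graph with vertex weights $w\ge0$. Give the ordered pair $(x,x')$ weight $w(x)w(x')$. Let $E(w)$ be the total weight of adjacent ordered pairs. Let $T(w)$ be the total weight of ordered pairs at graph distance at most two, including the pairs $(x,x)$.

We use the theorem of Motzkin & Straus (1965): if the clique number is at most $N$ and the total vertex weight is $M$, then

$$E(w)\le(1-1/N)M^2. \tag{3}$$

**Claim 3.** *Suppose $G$ has clique number at most $K$ and the vertex set $A$ meets every edge. For $0<\theta\le1/\kappa$,*

$$E(w)\le\theta\,T(w)+(1/\theta-\kappa)\,w(A)^2. \tag{4}$$

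*In particular, $\kappa E(w)\le T(w)$.*

*Proof.* Let $Q(w)$ be the right side minus the left side. This is a quadratic form. Suppose it takes a negative value at some $w\ge0$, and choose $w$ to minimize it on the probability simplex. The partial derivatives on the support of $w$ then all equal $2Q(w)<0$.

Write $N(x)$ for the neighborhood of $x$, and $D(x)$ for the weight within graph distance two of $x$. Every $x$ in the support satisfies

$$\theta D(x)+(1/\theta-\kappa)\,w(A)\,\mathbb I[x\in A]<w(N(x)). \tag{5}$$

Fix $z$ in the support and put $e=w(N(z))$, which is positive by (5). The graph on $N(z)$ has clique number at most $K-1$. By (3) and averaging, some $x\in N(z)$ in the support has

$$w(N(z)\setminus N(x))\ge \frac e{K-1}=(\kappa-1)e.$$

Put $U=w(N(x)\cup N(z))$, so that $w(N(x))\le U-(\kappa-1)e$. Since $x$ and $z$ are adjacent, $D(x),D(z)\ge U$. Applying (5) at $z$ gives $\theta U<e$.

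Suppose that $\theta=1/\kappa$ or that $z\notin A$. In the second case $N(z)\subseteq A$, so $x\in A$ and $w(A)\ge e$. In both cases, (5) at $x$ gives

$$\theta U+(1/\theta-\kappa)e<U-(\kappa-1)e.$$

Since $\theta<1$, this rearranges to $e<\theta U$, a contradiction.

This settles $\theta=1/\kappa$, so $\kappa E\le T$ for all weights. For smaller $\theta$, it shows that the support lies in $A$. Then $w(A)=1$ and $T(w)\le1$, so

$$Q(w)\ge(\theta-1/\kappa)T(w)+1/\theta-\kappa\ge(\theta+1/\theta)-(1/\kappa+\kappa)\ge0.$$

The last step holds because $\theta+1/\theta$ decreases on $(0,1]$. This is again a contradiction. □

A classifier can also divide the loss between the ends of an edge. To handle this, define for $0\le\kappa q\le P$

$$a(q,P)=\frac{\sqrt P-\sqrt{P-\kappa q}}{\kappa},\qquad b(q)=\sqrt{\kappa q}. \tag{6}$$

**Claim 4.** *Suppose $G$ has clique number at most $K$, $q=E(w)>0$ and $P\ge T(w)$. If every edge meets $A$ or lies inside $B$, then*

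$$\frac{w(A)}{a(q,P)}+\frac{w(B)}{b(q)}\ge1.$$

*Proof.* Claim 3 gives $\kappa q\le P$. Abbreviate the two denominators by $a,b$, and put $\psi(x)=2x\sqrt P-\kappa x^2$. Then $\psi(a)=q$ and $\kappa a\le\sqrt P$, which imply $\kappa a^2\le q$.

If the claim fails, then $w(A)=\lambda a$ and $w(B)<(1-\lambda)b$ for some $\lambda\in[0,1)$. The edges meeting $A$ contribute at most $\psi(\lambda a)$ to $E(w)$. This is trivial if $\lambda=0$. Otherwise it is Claim 3 for the subgraph formed by these edges, with $\theta=\lambda a/\sqrt P$. By (3), the edges inside $B$ contribute at most $w(B)^2/\kappa<(1-\lambda)^2q$. Hence

$$q<\psi(\lambda a)+(1-\lambda)^2q=\lambda q+\lambda(1-\lambda)\kappa a^2+(1-\lambda)^2q\le q,$$

which is impossible. □

### 5.2 The optimal lower bound

**Theorem 1.** *Let $0<\alpha<2/\Lambda$, $t=2-\Lambda\alpha$, $q=q(\alpha)$ and $P=p_c(2\alpha)$. Then $\kappa q\le P$ and*

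$$L^*\ \ge\ \Phi_t(q,P):=\min\left\{\min(1,t)\,\frac{\sqrt P-\sqrt{P-\kappa q}}{\kappa},\ \ \frac t2\sqrt{\kappa q}\right\}. \tag{7}$$

*For $K=2$, the first term attains the minimum, and one may take $P=s(2\alpha)+q(\alpha)$ instead. For every $K$, the choice $\alpha=1/\Lambda$ gives*

$$L^*\ge\frac{(1-p_a(\alpha))\,p_c(\alpha)}{2\sqrt{p_c(2\alpha)}}. \tag{8}$$

*Proof.* The case $q=0$ is trivial. First suppose $\mathcal D$ has finite support. Weight each example by its probability, and join $z,z'$ if $y\ne y'$ and $d(z,z')\le\alpha$. This graph has clique number at most $K$, and $E(w)=q$. The triangle inequality gives $T(w)\le p_c(2\alpha)$. For $K=2$, examples with a common neighbor share a label, so $T(w)\le s(2\alpha)+q(\alpha)$. In either case, Claim 3 gives $\kappa q\le P$.

Fix $h$. Define $\ell(z)=1$ if $l(z)=1$, and $\ell(z)=\min(1,l(z)/t)$ otherwise. By Claim 1, $\ell(z)+\ell(z')\ge1$ on every edge. We apply the standard half-integral rounding of a fractional vertex cover. Draw $\xi$ uniformly from $(0,1/2)$ and set

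$$A=\{\ell>1-\xi\},\qquad B=\{\xi\le\ell\le1-\xi\}.$$

Every edge that misses $A$ lies inside $B$. Checking the cases $\ell(z)\le\frac12$ and $\ell(z)>\frac12$ gives $\Pr(z\in A)+\frac12\Pr(z\in B)=\ell(z)$. With $c=\min(1,t)$, it follows that

$$c\Pr(z\in A)+\tfrac t2\Pr(z\in B)\le l(z).$$

Indeed, the left side equals $c$ when $l(z)=1$, and is at most $t\ell(z)\le l(z)$ otherwise. Averaging over $z$ and using Claim 4,

$$R(h)\ge\mathbb E_\xi\big[c\,w(A)+\tfrac t2w(B)\big]\ge\min\{c\,a(q,P),\tfrac t2b(q)\}=\Phi_t(q,P).$$

For general $\mathcal D$, fix $h$ and apply this to the empirical distribution of $n$ independent examples. The empirical loss and pair probabilities converge in probability to their population values. Since $\Phi_t$ is continuous, the inequalities pass to the limit.

For $K=2$, the inequality $\kappa a^2\le q$ says $a\le b/2$, so the first term attains the minimum. Finally, (8) follows from

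$$a=\frac q{\sqrt P+\sqrt{P-\kappa q}}\ge\frac q{2\sqrt P},\qquad \frac b2=\frac{\kappa q}{2\sqrt{\kappa q}}\ge\frac q{2\sqrt P}. \qquad\square$$

The function $\Phi_t$ is nonincreasing in $P$, so any upper bound on the congregation may be substituted. At $P=1$, the quantity $a(q,P)$ is the expression that Cover & Hart (1967) use to bound Bayes error from nearest-neighbor error. In general it is the same expression for a single cluster of mass $\sqrt P$. This suggests the extremal examples.

**Theorem 2.** *Let $0<\alpha<2/\Lambda$ and $0<\kappa q\le P\le1$. There is a sequence of finitely supported distributions with features in $\mathbb R^K$ such that*

$$q(\alpha)=q,\qquad \lim p_c(2\alpha)\le P,\qquad L^*\le\Phi_t(q,P).$$

*The limit can be made equal to $P$ if $K=2$, if $\Lambda\alpha\ge2/3$, or if $P\le1/2$. In particular, at the original radius $\alpha=1/\Lambda$, (7) is optimal for every $K$ and every feasible $(q,P)$.*

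The proof is in Appendix A.2.

### 5.3 Is the second radius needed?

We now measure congregation at an arbitrary radius $\beta\alpha$. Let $N_f(\beta)$ be the largest number of points in the closed unit ball of $\mathbb R^f$ whose pairwise distances exceed $\beta$.

**Theorem 3.** *For $0<\alpha\le1/\Lambda$ and $\beta>0$,*

$$L^*\ge\frac1{2\sqrt{N_f(\beta)}}\cdot\frac{q(\alpha)}{\sqrt{p_c(\beta\alpha)}}. \tag{9}$$

*The constant is optimal for every $f$, $\beta$ and $K$. It is bounded away from zero uniformly in $f$ if and only if $\beta>\sqrt2$.*

*Proof.* As before, it suffices to treat finite support. Put $N=N_f(\beta)$, and consider a ball of radius $\alpha$ and mass $M$. Join its examples when their distance exceeds $\beta\alpha$. This graph has clique number at most $N$, so (3) gives $p_c(\beta\alpha)\ge M^2/N$. Thus every such ball has mass at most $\sqrt{Np_c(\beta\alpha)}$. By Claim 1,

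$$q(\alpha)\le\mathbb E\big[(l(z)+l(z'))\,\mathbb I[d(z,z')\le\alpha]\big]\le2R(h)\sqrt{Np_c(\beta\alpha)}.$$

For optimality, put mass $\eta$ at the origin with one label. Give the remaining mass a second label and spread it equally over a maximum packing, scaled by $\alpha$. Then $L^*\le\eta$ and $q(\alpha)=2\eta(1-\eta)$, while $p_c(\beta\alpha)\to1/N$ as $\eta\to0$.

The last assertion is a classical packing fact (Rankin, 1955). For $\beta\le\sqrt2$, an inscribed regular simplex gives $N\ge f+1$. For $\beta>\sqrt2$, any packing satisfies $N(N-1)\beta^2\le\sum_{i,j}\|v_i-v_j\|^2\le2N^2$, so $N\le\beta^2/(\beta^2-2)$. □

The case $\beta=1$ uses only the two numbers in (1), and gives $L^*\ge(1-p_a)\sqrt{p_c}\big/\big(2\sqrt{N_f(1)}\big)$.

## 6 How much accuracy can few labels deliver?

Theorem 2 of Anonymous (n.d.) asserts that a test loss exceeds the largest of $m$ training losses by more than $\epsilon$ with probability at most $(1-s(\epsilon/W))^m$. This is false as stated. Put all features at one point, with label probabilities $0.9$ and $0.1$. Take the constant classifier with margin $1$ on the majority label, $m=2$ and $\epsilon=1/2$. The probability is $0.9^2\cdot0.1=0.081$, whereas the asserted bound is $0.18^2=0.0324$. The events multiplied in that proof are independent only after conditioning on the test example.

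A dimension-free guarantee does hold for a suitable learner. The idea is a dichotomy. If many landmarks individually predict the labels well, we can sample one. If few do, the average vote of the landmarks is rarely large, and it can be amplified. Both cases give a square root.

**Theorem 4.** *Consider the binary model. Fix $\alpha>0$ and put*

$$\gamma=\mathbb E y,\qquad \Delta=s(\alpha)-q(\alpha+2/W),\qquad \delta=\sqrt{\max\{2\Delta-\gamma^2,\ \gamma^2\}},$$

*so that $\delta^2\ge\Delta$. For every even $m\ge2$, a learner given $\alpha$, $W$ and $m$ independent labeled examples returns a $W$-Lipschitz $\hat h$ with*

$$\mathbb E R(\hat h)\le\frac{1-\delta}2+2\sqrt{\frac{\ln(2m)}m}. \tag{10}$$

*In particular, $L^*\le(1-\delta)/2$.*

*Proof.* Set $k(z,z')=1$ if the labels agree and $d(z,z')\le\alpha$, or if they differ and $d(z,z')>\alpha+2/W$. Set $k(z,z')=-1$ otherwise. The function $k$ is symmetric. Since $\Pr(y=y')=(1+\gamma^2)/2$, the function $F(z)=\mathbb E_{z'}k(z,z')$ has mean $2\Delta-\gamma^2$. By the triangle inequality, for every $z_0$,

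$$k(z_0,z)+k(z_0,z')\le0\quad\text{whenever $z,z'$ conflict}. \tag{11}$$

*The learner.* From the first $n=m/2$ examples form $g=\frac1n\sum_{i=1}^nk(z_i,\cdot)$. The candidate sets are

$$J_i=\{z:k(z_i,z)=1\},\qquad I_\theta=\{z:y=1,\ g(z)>\theta\}\cup\{z:y=-1,\ g(z)\ge-\theta\},$$

for $i\le n$ and $\theta\in\mathbb R$. All are conflict-free by (11). Since $yg(z)$ takes at most $n+1$ values, there are at most $2n+2\le2m$ candidates. The learner picks the candidate $I$ containing the most of the remaining $n$ examples and returns $h_I$.

Call $2\mathcal D(I)-1$ the advantage of $I$, and let $V$ be the largest advantage of a candidate. Put $\varepsilon=2\sqrt{\ln(2m)/m}$. By Hoeffding's maximal inequality, the selection loses expected mass at most $\sqrt{\ln(2m)/(2n)}=\varepsilon/2$. It therefore suffices to prove $\mathbb EV\ge\delta-\varepsilon$.

Extreme thresholds give the two label classes, so $V\ge|\gamma|$. We may thus assume $\mathbb EF=\delta^2$. Note that $e^{-n\varepsilon^2/2}=1/(2m)\le\min(\varepsilon,\varepsilon^2/2)$.

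*Case 1: $\Pr(F(z)>\delta)\ge\varepsilon^2/2$.* The advantage of $J_i$ is $F(z_i)$. With probability at least $1-e^{-n\varepsilon^2/2}$, one of these exceeds $\delta$. Since $V\ge0$ and $\delta\le1$, we get $\mathbb EV\ge\delta-\varepsilon$.

*Case 2: $\Pr(F(z)>\delta)<\varepsilon^2/2$.* Put $\tau=\delta+\varepsilon$. If $F(z)\le\delta$, Hoeffding's inequality gives $\Pr(g(z)>\tau)\le e^{-n\varepsilon^2/2}\le\varepsilon^2/2$. Over both $z$ and the sample, therefore, $\Pr(g(z)>\tau)\le\varepsilon^2$. Since $g\le1$ and $\mathbb Eg(z)=\delta^2$,

$$\mathbb E\min(g(z),\tau)\ge\delta^2-\varepsilon^2.$$

For $\theta$ uniform on $[-\tau,\tau]$, each $z$ satisfies $2\Pr_\theta(z\in I_\theta)-1\ge\min(g(z),\tau)/\tau$. Consequently

$$\mathbb EV\ge\frac{\delta^2-\varepsilon^2}{\delta+\varepsilon}=\delta-\varepsilon.$$

This proves (10). Letting $m\to\infty$ gives the bound on $L^*$. □

The first term of (10) is optimal for every $|\gamma|\le\delta\le1$. As a remainder uniform over distributions, the second is optimal up to a factor $O(\sqrt{\ln m})$. Both statements are proved in Appendix A.3. A multiclass converse appears in Appendix A.4.

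## 7 Implications

**Congregation enters through its square root:** If $p_c(2\alpha)\le Cp_c(\alpha)$ at $\alpha=1/\Lambda$, then (8) gives $L^*\ge\frac12(1-p_a)\sqrt{p_c/C}$. For example, take a binary task with $p_a=0.7$ and congregation $10^{-4}$ at both radii. Bound (1) is $1.5\times10^{-5}$, while Theorem 1 gives more than $1.8\times10^{-3}$.

**Theorem 1 vs 4:** Suppose a binary task has the same $p_a$ and $p_c$ at all the radii involved. The two theorems give

$$\frac{\sqrt{p_c}-\sqrt{(2p_a-1)p_c}}2\ \le\ L^*\ \le\ \frac{1-\sqrt{(2p_a-1)p_c}}2. \tag{12}$$

The two endpoints are attained, in the limit, by distributions whose pair probabilities agree at *every* radius (Appendix A.3). For such tasks, $(1-\sqrt{p_c})/2$ is exactly the uncertainty that the measurements can leave.

## 8 Limitations, conclusion and future work

We have found the optimal lower bound on Lipschitz classification loss in terms of $q(\alpha)$ and $p_c(2\alpha)$, and a learnable converse. Optimality is relative to these measurements; richer statistics can certify more. The upper bounds concern all Lipschitz classifiers and need not hold for linear ones. We make no claim about the cost of evaluating $\hat h$ or about empirical model selection. It remains open whether the logarithm in (10) is necessary, and what the exact converse is for fixed $K\ge3$.

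## REFERENCES

N. Alon and P. Frankl. Turán graphs with bounded matching number. *J. Combin. Theory B*, 2024. arXiv:2210.15076.

N. Alon and R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory A*, 1995.

Anonymous. A theoretically grounded characterization of feature representations. Manuscript, n.d.

M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In *ICML*, 2006.

H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. In *AISTATS*, 2022.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In *NeurIPS*, 2019.

G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.

N. Cristianini, J. Shawe-Taylor, A. Elisseeff, and J. Kandola. On kernel-target alignment. In *NIPS*, 2001.

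N. García Trillos, M. Jacobs, and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.

L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer. Efficient classification for metric data. *IEEE Trans. Inf. Theory*, 2014.

J. Li and M. Madiman. A combinatorial approach to small ball inequalities for sums and differences. *Combin. Probab. Comput.*, 2019.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.

B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR*, 2010.

## A Appendix

### A.1 Proof of Claim 2

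For each label $j$, define

$$b_j(v)=\max\Big(0,\ \sup_{z'\in I,\ y'=j}\big(u(z')-\Lambda\|v-v'\|\big)\Big),\qquad g_j=b_j-\max_{i\ne j}b_i.$$

Each $b_j$ is $\Lambda$-Lipschitz. If $i\ne j$ and $b_i(v),b_j(v')>0$, the hypothesis and the triangle inequality give

$$b_i(v)+b_j(v')\le\Lambda\|v-v'\|. \tag{13}$$

In particular, at most one $b_j$ is positive at any point. So $g_j$ equals $b_j$ where it is nonnegative, and equals $-\max_{i\ne j}b_i$ where it is nonpositive. Together with (13) for points of opposite sign, this shows that $g_j$ is $\Lambda$-Lipschitz.

Take $h=g_1$ in the binary model and $h(\cdot,j)=g_j/2$ in the multiclass model. The margin at $z\in I$ is $b_y(v)\ge u(z)$. □

### A.2 Proof of Theorem 2

Take a regular simplex with side $\alpha$ and $K$ vertices, one per label. Call a location *distant* if it is more than $4/\Lambda$ from all other locations. Any mass left unassigned below is spread equally over $M$ distant locations, with one label each and $u=1$. This adds nothing to $q(\alpha)$ or to the loss, and adds at most $1/M$ to $p_c(2\alpha)$. We let $M\to\infty$. Let $a,b$ be as in (6).

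*First term.* Give one vertex mass $\sqrt P-a$, and each other vertex mass $a/(K-1)$. Then $q(\alpha)=2a\sqrt P-\kappa a^2=q$ and $p_c(2\alpha)\to P$. Set $u=1$ on the first vertex. If $t<1$, set $u=1-t$ on the others; if $t\ge1$, leave them out of $I$. Claim 2 gives $L^*\le\min(1,t)a$. This already settles $K=2$.

*Second term.* Give every vertex mass $b/K$ and set $u=\Lambda\alpha/2=1-t/2$. Then $q(\alpha)=b^2/\kappa=q$ and $p_c(2\alpha)\to b^2\le P$. Claim 2 gives $L^*\le tb/2$.

To raise this limit to $P$, add one location with a single label and $u=1$.

- If $\Lambda\alpha\ge2/3$, give it mass $\sqrt P-b$ and place it at distance $2\alpha$ from every vertex. Claim 2 still applies because $1+\Lambda\alpha/2\le2\Lambda\alpha$.
- If $P\le1/2$, make it distant and give it mass $\sqrt{P-b^2}$. The total assigned mass is at most $\sqrt{2P}\le1$. □

### A.3 Optimality of Theorem 4 and of (12)

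Here all distinct locations are farther apart than both $2/W$ and the radii used in the bounds. By Claims 1 and 2, $L^*$ is then the total mass of the minority labels at these locations.

*The first term of (10).* Take a positive location of mass $(\delta+\gamma)/2$, a negative location of mass $(\delta-\gamma)/2$, and a location of mass $1-\delta$ with fair labels. Then $\mathbb Ey=\gamma$, $2\Delta-\gamma^2=\delta^2$ and $L^*=(1-\delta)/2$.

*The remainder.* Take one location with $\mathbb Ey=\pm\delta$, where $\delta=1/(4\sqrt m)$. The two sample laws have Kullback–Leibler divergence $m\delta\ln\frac{1+\delta}{1-\delta}\le3m\delta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of them, any learner therefore predicts the minority label with probability at least $1/4$. Its expected loss is then at least $(1-\delta)/2+1/(16\sqrt m)$.

*The interval (12).* Fix $p_c\in(0,1]$ and $p_a\in[1/2,1]$. At one location, give the two labels masses $\big(\sqrt{p_c}\pm\sqrt{(2p_a-1)p_c}\big)/2$. Spread the remaining mass equally over an even number $M$ of further locations, with all $M+1$ locations forming a regular simplex.

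If half the further locations are positive and half negative, $L^*$ is the left endpoint of (12). If all have fair labels, it is the right endpoint. Below the side length of the simplex, the alignment and congregation of both distributions tend to $p_a$ and $p_c$ as $M\to\infty$. At all other radii their pair probabilities coincide, because their class proportions do.

### A.4 A converse for multiclass classification

The proof below uses the random ordering of centers of Călinescu et al. (2001).

**Theorem 5.** *For any $K$ and $\alpha>0$, put $s=s(\alpha)$ and $q=q(\alpha+2/\Lambda)$. Then*

$$L^*\le1-\frac s{\sqrt{s+q}}.$$

*Proof.* Call $z'$ a *friend* of $z$ if $y'=y$ and $d(z,z')\le\alpha$. Call it a *rival* if $y'\ne y$ and $d(z,z')\le\alpha+2/\Lambda$. Let $\sigma(z)$ and $\omega(z)$ be the masses of the friends and rivals of $z$. Each label class is conflict-free, so $\sigma(z)\le1-L^*$.

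Draw an infinite independent sequence from $\mathcal D$. Let $I$ contain the examples $z$ for which a friend appears before any rival. If $z,z'$ conflict, every friend of one is a rival of the other, so they cannot both lie in $I$. Hence $1-L^*\ge\mathbb E\,\mathcal D(I)=\mathbb E[\sigma/(\sigma+\omega)]$, with $0/0=0$. Combining the two bounds and applying Cauchy–Schwarz,

$$(1-L^*)^2\ge\mathbb E\frac{\sigma^2}{\sigma+\omega}\ge\frac{s^2}{s+q}. \qquad\square$$

When the measurements are the same at all the radii involved, Theorems 1 and 5 thus give, for any number of classes,

$$\tfrac12(1-p_a)\sqrt{p_c}\ \le\ L^*\ \le\ 1-p_a\sqrt{p_c}.$$
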